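# Equivariant tensor functions without averaging: short proofs for orthogonal, Lorentz, and symplectic symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Many physical laws and learned models are functions from tensors to tensors that commute with changes of frame. Gregory, Tonelli-Cueto, Marshall, Lee, and Villar showed that, for the orthogonal, Lorentz, and symplectic groups, every such polynomial or entire function is a sum of contractions of its inputs with isotropic tensors. We prove this in a few lines, by taking the derivatives at the origin as coefficients and differentiating the equivariance identity. The proof works for every group that preserves a nondegenerate bilinear form. The explicit versions of the theorem also need the first fundamental theorem of invariant theory, which we derive for all three families of groups from one sum-of-squares identity. Only calculus and linear algebra are used.

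## 1 Introduction

A constitutive law in mechanics takes a strain tensor to a stress tensor, and a molecular model takes atomic positions to a polarizability tensor. Such maps should not depend on the frame in which the tensors are written. To learn them from data, one wants a parameterization that produces all the equivariant functions and no others.

Gregory et al. (2026) give one: take tensor products of the inputs and contract them with *isotropic* tensors, that is, tensors fixed by the group. Their main theorem says that this produces every equivariant polynomial for $O(d)$ (their Theorem 1), and every equivariant entire function for $O(s,d-s)$ and $Sp(d)$ (their Theorem 2).

The obstacle is that a function does not determine its coefficient tensors, and an arbitrary choice need not be isotropic. The original proof splits the function into multihomogeneous parts, shows that each part is equivariant, and repairs its coefficient by Haar averaging. For noncompact groups it also complexifies, passes to a Zariski-dense compact subgroup, and returns to real coefficients.

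**Our contributions.** We remove all of these steps. The derivatives at the origin are coefficients that need no repair, so one argument proves both theorems and extends them to arbitrary groups (Sections 3 and 4). The complete proof is Appendix B, together with two elementary properties of contractions in Appendix A.

To make the theorem explicit, Gregory et al. cite the classification of isotropic tensors, known as the first fundamental theorem. We give a short proof of that result too (Appendix C). Their parameterizations for vector inputs then become self-contained, including the convergence of the coefficient functions (Appendix D). The main theorem does not depend on Appendices C and D.

**Related work.** The correspondence between invariant polynomials and invariant multilinear maps is classical polarization (Weyl, 1946). Darondeau et al. (2026, Theorem A) give a recent account for multihomogeneous polynomials and arbitrary groups. Zhang et al. (2025) give a tensor-network description for $SO(3)$.

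Closest to our proof is that of Bujack et al. (2026), for scalar $O(3)$-invariant polynomials of symmetric tensors. Like us, they deduce isotropy from uniqueness and avoid Haar measure. They first split into multihomogeneous parts, symmetrize a coefficient, and prove that a symmetric coefficient is determined by its polynomial. We need none of these three steps, because we never recover a multilinear map from its values on the diagonal.

We claim no novelty for the calculus involved. It is a standard fact that derivatives at a fixed point inherit equivariance. Gregory et al. themselves use Taylor's formula in their Lemma 5, but they establish equivariance only on the diagonal and then average.

The first fundamental theorem has proofs by the Capelli identity (Weyl, 1946), by reduction to the general linear group (Atiyah et al., 1973; Goodman & Wallach, 2009), by tensor subalgebras (Schrijver, 2008), and by Brownian motion on the group (Dahlqvist, 2012). The last is nearest to ours. We borrow Weyl's reduction to traceless tensors, and our identity is a form of the known expansion of the Casimir operator into transpositions and contractions (see Nazarov, 1996; Dahlqvist, 2012). The step we have not seen elsewhere is to write it as a sum of squares and keep only the diagonal terms, which finishes the proof immediately.

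## 2 Definitions

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Fix an invertible $d\times d$ matrix $B$ and put $\langle u,v\rangle=u^\top Bv$. Let $G$ be any group acting linearly on $\mathbb F^d$ with $\langle gu,gv\rangle=\langle u,v\rangle$. A *character* is any homomorphism $\chi:G\to\mathbb F^*$.

**Definition 1 (Tensors).** The space $\mathcal T_k(\chi)$ is $(\mathbb F^d)^{\otimes k}$ with the linear action
$$g\cdot(v_1\otimes\cdots\otimes v_k)=\chi(g)\,gv_1\otimes\cdots\otimes gv_k .$$
Under the outer product, orders add and characters multiply, so that $g\cdot(a\otimes b)=(g\cdot a)\otimes(g\cdot b)$. We write $[a]_I$ for the entry of $a$ at $I\in\{1,\dots,d\}^k$, and $a^\sigma$ for $a$ with its slots permuted by $\sigma\in S_k$.

**Definition 2 (Contraction).** The $k$-contraction is the linear map given by
$$\iota_k(u_1\otimes\cdots\otimes u_k\otimes v_1\otimes\cdots\otimes v_k\otimes w)=\langle u_1,v_1\rangle\cdots\langle u_k,v_k\rangle\,w,$$
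for vectors $u_i,v_i$ and a tensor $w$.

**Definition 3 (Equivariance and isotropy).** A function $f$ is *equivariant* if $f(g\cdot a)=g\cdot f(a)$ for all $g$ and $a$, where $g$ acts on every member of the tuple $a=(a_1,\dots,a_n)$. A tensor $c$ is *isotropic* if every $g$ fixes it.

**Definition 4 (Entire functions).** A function is *entire* if it is the sum of a power series that converges absolutely everywhere. Its $r$-th derivative at the origin is the symmetric multilinear map
$$D^rf(0)[b_1,\dots,b_r]=\partial_{t_1}\cdots\partial_{t_r}f(t_1b_1+\cdots+t_rb_r)\big|_{t=0}.$$

Throughout, $\ell$ denotes a list $1\le\ell_1\le\cdots\le\ell_r\le n$, of length $|\ell|=r\ge0$. For inputs $a_i\in\mathcal T_{k_i}(\chi_i)$ we put
$$k_\ell=\sum_{q=1}^r k_{\ell_q},\qquad \chi_\ell=\prod_{q=1}^r\chi_{\ell_q},\qquad \ell!=\prod_{i=1}^n\big(\#\{q:\ell_q=i\}\big)!\,.$$
An empty tensor product is the scalar $1$.

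## 3 $O(d)$-equivariant polynomial functions

Here $\mathbb F=\mathbb R$, $B=\mathbb I_d$, and $G=O(d)$. For a parity $p=\pm1$, we write $\mathcal T_k(p)$ for the space with character $\det^{(1-p)/2}$, and $p_\ell=\prod_q p_{\ell_q}$.

The reason for the following theorem is that the derivatives of an equivariant function are equivariant. Since the group fixes the origin, it fixes their values there.

**Theorem 1** (Gregory et al., Theorem 1). *Every $O(d)$-equivariant polynomial $f:\prod_{i=1}^n\mathcal T_{k_i}(p_i)\to\mathcal T_{k'}(p')$ of degree at most $R$ has an expansion*
$$f(a_1,\dots,a_n)=\sum_{r=0}^R\ \sum_{|\ell|=r}\iota_{k_\ell}(a_{\ell_1}\otimes\cdots\otimes a_{\ell_r}\otimes c_\ell)$$
*in which each $c_\ell\in\mathcal T_{k_\ell+k'}(p_\ell\,p')$ is isotropic.*

Appendix B contains the proof. The smallest quadratic example shows why the choice of coefficients matters.

**Example 1.** Let $f(a)=\langle a,a\rangle$ on vectors, and let $\delta$ be the Kronecker delta. Then $f(a)=\iota_2(a\otimes a\otimes(\delta+A))$ for every antisymmetric $A$, but $\delta+A$ is isotropic only for $A=0$. Averaging and symmetrizing are two ways of removing $A$. Half the Hessian of $f$ is $\delta$ to begin with.

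For vector inputs the expansion takes the form used in applications (see Appendix D).

**Corollary 1** (Gregory et al., Corollary 1). *For every $O(d)$-equivariant polynomial $f:\mathcal T_1(+)^n\to\mathcal T_{k'}(+)$ there are polynomials $q_{t,\sigma,J}$ such that*
$$f(v_1,\dots,v_n)=\sum_{t,\sigma,J}q_{t,\sigma,J}\big((\langle v_i,v_j\rangle)_{i,j=1}^n\big)\,\big(v_{J_1}\otimes\cdots\otimes v_{J_{k'-2t}}\otimes\delta^{\otimes t}\big)^\sigma. \tag{1}$$
*The sum runs over $0\le t\le k'/2$, $\sigma\in S_{k'}$, and $1\le J_1\le\cdots\le J_{k'-2t}\le n$.*

## 4 Generalizations to other groups

Our argument handles one group element at a time, so it needs no topological or algebraic assumption on $G$.

**Theorem 2.** *Let $G$ be any group as in Section 2. Every equivariant entire function $f:\prod_{i=1}^n\mathcal T_{k_i}(\chi_i)\to\mathcal T_{k'}(\chi')$ has an expansion*
$$f(a_1,\dots,a_n)=\sum_{r=0}^\infty\ \sum_{|\ell|=r}\iota_{k_\ell}(a_{\ell_1}\otimes\cdots\otimes a_{\ell_r}\otimes c_\ell) \tag{2}$$
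*in which each $c_\ell\in\mathcal T_{k_\ell+k'}(\chi_\ell^{-1}\chi')$ is isotropic. If $f$ is a polynomial of degree at most $R$, the terms with $r>R$ may be omitted.*

**Remark 1.** The characters of $O(s,d-s)$ and $Sp(d)$ in Gregory et al. take values in $\{\pm1\}$. Then $\chi_\ell^{-1}=\chi_\ell$, and we obtain exactly their Theorem 2. We also obtain their Theorems 4 and 5, on more general complex and real algebraic groups, with the character written as $\chi_\ell^{-1}\chi'$. The inverse is needed if one allows $\chi^2\ne1$: the identity map of $\mathcal T_0(\chi)$ has linear coefficient $1$, which is not isotropic in $\mathcal T_0(\chi^2)$.

For the explicit statements, let $\mathbb F=\mathbb R$ and let $G$ be the group of all matrices preserving
$$B=\begin{pmatrix}\mathbb I_s&0\\0&-\mathbb I_{d-s}\end{pmatrix}\qquad\text{or}\qquad B=\begin{pmatrix}0&\mathbb I_{d/2}\\-\mathbb I_{d/2}&0\end{pmatrix}.$$
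These groups are $O(s,d-s)$, which includes $O(d)$, and $Sp(d)$. Let $\theta$ be the tensor with entries $[\theta]_{xy}=B_{xy}$, and let $\epsilon$ be the Levi-Civita symbol.

**Proposition 1** (First fundamental theorem).

*(a) For $G=O(s,d-s)$ or $Sp(d)$, every isotropic tensor in $\mathcal T_k(1)$ is a linear combination of tensors $(\theta^{\otimes h})^\sigma$ with $2h=k$.*

*(b) For $G=O(d)$, every isotropic tensor in $\mathcal T_k(\det)$ is a linear combination of tensors $(\delta^{\otimes h}\otimes\epsilon)^\sigma$ with $2h+d=k$.*

*In both cases the tensor is zero if no such integer $h\ge0$ exists.*

We prove this in Appendix C and deduce the next corollary in Appendix D.

**Corollary 2** (Gregory et al., Corollary 3). *For $G=O(s,d-s)$ or $Sp(d)$, every equivariant entire function $f:\mathcal T_1(1)^n\to\mathcal T_{k'}(1)$ has the form (1), with $\theta$ in place of $\delta$ and with entire functions $q_{t,\sigma,J}$.*

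## 5 Discussion

The table compares our route with the two closest proofs.

| | Gregory et al. | Bujack et al. | This paper |
|---|---|---|---|
| Functions | entire, tensor-valued | polynomial, scalar | entire, tensor-valued |
| Groups | those admitting averaging | $O(3)$ | any preserving the form |
| Equivariance of multihomogeneous parts | separate step | separate step | not needed |
| Repair of coefficients | Haar average | symmetrize, prove uniqueness | not needed |
| Noncompact groups | complexification, Zariski density | not treated | same proof |
| First fundamental theorem | cited | cited | proved |

The expansion in isotropic tensors is therefore a fact of calculus. The particular group matters only when one lists the isotropic tensors. Our argument relies on the Taylor series, and it says nothing about exact representations of functions that are merely continuous.

## A Basic properties of contractions

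**Lemma 1.** *(a) Each linear map $\mathcal T_k(\chi)\to\mathcal T_{k'}(\chi')$ equals $b\mapsto\iota_k(b\otimes c)$ for exactly one $c\in\mathcal T_{k+k'}(\chi^{-1}\chi')$.*

*(b) For $b$ and $c$ in these spaces and $g\in G$, we have $g\cdot\iota_k(b\otimes c)=\iota_k\big((g\cdot b)\otimes(g\cdot c)\big)$.*

*Proof.* (a) Regard $b$ as a column and $c$ as a $d^k\times d^{k'}$ matrix. Then $\iota_k(b\otimes c)$ is the row $b^\top B^{\otimes k}c$, and $B^{\otimes k}$ is invertible.

(b) By bilinearity we may take $b$ and $c$ of rank one. The claim then follows from Definition 2 and $\langle gu,gv\rangle=\langle u,v\rangle$. ∎

## B Proof of Theorems 1 and 2

*Proof of Theorem 2.* View each input space as a subspace of the domain of $f$. Since $D^rf(0)$ is multilinear, Lemma 1(a) gives a tensor $c_\ell$ such that
$$\iota_{k_\ell}(b\otimes c_\ell)=\frac1{\ell!}\,D^rf(0)[b_1,\dots,b_r] \tag{3}$$
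whenever $b=b_1\otimes\cdots\otimes b_r$ with $b_q$ in the $\ell_q$-th input space.

Substitute $a=a_1+\cdots+a_n$ in Taylor's formula $f(a)=\sum_r\frac1{r!}D^rf(0)[a,\dots,a]$. Each list $\ell$ has $r!/\ell!$ rearrangements, so the result is (2). If $f$ is a polynomial of degree at most $R$, then $c_\ell=0$ for $r>R$.

Differentiating $f(g\cdot a)=g\cdot f(a)$ at the origin $r$ times gives
$$D^rf(0)[g\cdot b_1,\dots,g\cdot b_r]=g\cdot D^rf(0)[b_1,\dots,b_r].$$
By (3) and then Lemma 1(b),
$$\iota_{k_\ell}\big((g\cdot b)\otimes c_\ell\big)=g\cdot\iota_{k_\ell}(b\otimes c_\ell)=\iota_{k_\ell}\big((g\cdot b)\otimes(g\cdot c_\ell)\big).$$
The tensors $g\cdot b$ span $\mathcal T_{k_\ell}(\chi_\ell)$, so $g\cdot c_\ell=c_\ell$ by the uniqueness in Lemma 1(a). ∎

*Proof of Theorem 1.* Apply Theorem 2 with $B=\mathbb I_d$ and $G=O(d)$. The character $\chi_\ell^{-1}\chi'$ has parity $p_\ell\,p'$. ∎

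## C Proof of Proposition 1

The plan is to show that the only traceless isotropic tensors are scalars and multiples of $\epsilon$, and then to induct on the order. We state the identity we need, deduce the proposition, and verify the identity last.

Both matrices in Section 4 satisfy
$$B^\top B=\mathbb I_d,\qquad B^\top=\eta B,\qquad B^2=\eta\,\mathbb I_d,$$
with $\eta=1$ in the orthogonal case and $\eta=-1$ in the symplectic case. We give tensors the Euclidean inner product $(a,b)=\sum_I[a]_I[b]_I$ and its norm, which $G$ need not preserve.

For $i<j$, let $C_{ij}$ contract slots $i$ and $j$ with the form $\langle\cdot,\cdot\rangle$. Its Euclidean adjoint $C_{ij}^*$ inserts $\theta$ in those slots. The first map is equivariant because $g^\top Bg=B$. Inverting this relation gives $gBg^\top=B$, so the second is equivariant too. A tensor is *traceless* if every $C_{ij}$ sends it to zero.

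For a matrix $A$, let $A^{(i)}$ denote its action on slot $i$, and put $\rho(A)=\sum_{i=1}^kA^{(i)}$. Let $E_{xy}=e_xe_y^\top$ be the matrix units.

**Lemma 2.** *If $\chi$ takes values in $\{\pm1\}$ and $c\in\mathcal T_k(\chi)$ is isotropic, then*
$$\sum_{x,y=1}^d\|\rho(E_{xy})c\|^2=\eta k\|c\|^2+2\sum_{i<j}\|C_{ij}c\|^2 .$$

*Proof of Proposition 1.* Let $m_x(I)$ count the occurrences of $x$ in the multi-index $I$, so that $\sum_xm_x(I)=k$. The operator $\rho(E_{xx})$ multiplies $[c]_I$ by $m_x(I)$. Keeping only the terms $x=y$ in Lemma 2 gives, for isotropic $c$,
$$\sum_I[c]_I^2\,\sum_{x=1}^d m_x(I)\big(m_x(I)-\eta\big)\ \le\ 2\sum_{i<j}\|C_{ij}c\|^2. \tag{4}$$
Every term on the left is nonnegative. So if $c$ is also traceless and $[c]_I\ne0$, then $m_x(I)\in\{0,\eta\}$ for all $x$. There are three cases.

- For $Sp(d)$ we have $\eta=-1$. Hence every $m_x(I)$ is zero, and $k=0$.
- For $O(s,d-s)$ and $\chi=1$, reflecting the $x$-th coordinate shows that $m_x(I)$ is even. Again $k=0$.
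- For $O(d)$ and $\chi=\det$, the same reflection shows that $m_x(I)$ is odd. Hence $k=d$ and $I$ is a permutation of $(1,\dots,d)$. Isotropy under permutation matrices gives $c=[c]_{1,\dots,d}\,\epsilon$.

Let $Z_k$ be the space of isotropic tensors in $\mathcal T_k(\chi)$. It contains $Y_k=\sum_{i<j}C_{ij}^*Z_{k-2}$, where $Y_k=0$ for $k<2$. If $c\in Z_k$ is orthogonal to $Y_k$, then
$$\|C_{ij}c\|^2=(c,\,C_{ij}^*C_{ij}c)=0,$$
so $c$ is traceless. Thus $Z_k$ is spanned by its traceless elements, found above, and by insertions of $\theta$ into elements of $Z_{k-2}$. Induction on $k$ finishes the proof. ∎

*Proof of Lemma 2.* For any matrix $A$, the matrix $X=A-B^\top A^\top B$ satisfies $X^\top B+BX=0$. Hence $e^{tX}\in G$, and $\chi(e^{tX})=\chi(e^{tX/2})^2=1$. Differentiating $e^{tX}\cdot c=c$ at $t=0$ gives $\rho(A)c=\rho(B^\top A^\top B)c$. Since $\rho(A)^*=\rho(A^\top)$, it follows that
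$$\sum_{x,y}\|\rho(E_{xy})c\|^2=\sum_{i,j=1}^k\Big(c,\ \sum_{x,y}E_{yx}^{(i)}\,(B^\top E_{yx}B)^{(j)}\,c\Big).$$

For $i=j$, the inner operator acts on one slot as
$$\sum_{x,y}E_{yx}B^\top E_{yx}B=\sum_{x,y}B_{yx}E_{yx}B=B^2=\eta\,\mathbb I_d.$$
These terms contribute $\eta k\|c\|^2$.

For $i\ne j$, it acts on two slots as
$$\sum_{x,y}(e_y\otimes B^\top e_y)(e_x\otimes B^\top e_x)^\top=\theta\theta^\top,$$
where $\theta$ is viewed as a column of length $d^2$. Swapping the slots multiplies $\theta$ by $\eta$ and leaves $\theta\theta^\top$ unchanged. So for $i<j$, the pairs $(i,j)$ and $(j,i)$ each give the operator $C_{ij}^*C_{ij}$ and contribute $\|C_{ij}c\|^2$. ∎

## D Proof of Corollaries 1 and 2

As in Gregory et al., we substitute Proposition 1 into the expansion. To see that the resulting series converge we need a bound on the coefficients, which also comes from (4).

**Lemma 3.** *In Proposition 1(a), an isotropic tensor $c$ of even order $k$ can be written as $\sum_\sigma\alpha_\sigma(\theta^{\otimes k/2})^\sigma$ with $\sum_\sigma|\alpha_\sigma|\le(2d)^{k/4}\|c\|$.*

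*Proof of Corollaries 1 and 2.* Expand each $c_\ell$ in (2) by Proposition 1(a). Every resulting term is a multiple of
$$\iota_r\big(v_{\ell_1}\otimes\cdots\otimes v_{\ell_r}\otimes(\theta^{\otimes h})^\tau\big),\qquad 2h=r+k',\quad\tau\in S_{2h}.$$
Since $B^2=\pm\mathbb I_d$ and $B^\top=\pm B$, a copy of $\theta$ with both slots contracted gives $\pm\langle v_i,v_j\rangle$. A copy with one slot contracted gives $\pm v_i$, and the other copies remain.

The term is therefore, up to sign, a monomial of degree at most $r$ in the variables $z_{ij}=\langle v_i,v_j\rangle$, times one of the finitely many tensors $(v_{J_1}\otimes\cdots\otimes v_{J_{k'-2t}}\otimes\theta^{\otimes t})^\sigma$. Here we sort $J$ by adjusting $\sigma$. Collecting terms defines the $q_{t,\sigma,J}$ and proves Corollary 1.

For entire $f$, use the expansions from Lemma 3. Let $N_r$ be the sum of the absolute values of the degree-$r$ Taylor coefficients of all entries of $f$. Then $\sum_rN_r\lambda^r<\infty$ for every $\lambda>0$.

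The matrix $B$ is a signed permutation matrix. So by (3), the entries of $c_\ell$ are, up to sign, entries of the tensors $\partial^\beta f(0)/\ell!$. Each multi-index $\beta$ with $|\beta|=r$ occurs for one list $\ell$, and occurs there $\ell!/\beta!$ times. Hence $\sum_{|\ell|=r}\|c_\ell\|\le N_r$.

If $\lambda\ge1$ and all $|z_{ij}|\le\lambda$, the absolute values of the terms of all the $q_{t,\sigma,J}(z)$ therefore sum to at most
$$\sum_{r=0}^\infty(2d)^{(r+k')/4}\lambda^rN_r<\infty .$$
So the $q_{t,\sigma,J}$ are entire, and collecting terms was legitimate. ∎

*Proof of Lemma 3.* The case $k=0$ is trivial, so let $k\ge2$. At a nonzero entry of a tensor in $Z_k$, either $\eta=-1$ or every $m_x$ is even. In both cases
$$\sum_xm_x(m_x-\eta)\ge\frac12\sum_xm_x^2\ge\frac{k^2}{2d}.$$
By (4), the symmetric operator $T=\sum_{i<j}C_{ij}^*C_{ij}$ on $Z_k$ has all eigenvalues at least $k^2/(4d)$. Put $c_{ij}=C_{ij}T^{-1}c\in Z_{k-2}$. Then
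$$c=\sum_{i<j}C_{ij}^*c_{ij},\qquad\sum_{i<j}\|c_{ij}\|^2=(c,T^{-1}c)\le\frac{4d}{k^2}\|c\|^2 .$$
There are fewer than $k^2/2$ pairs $i<j$, so the Cauchy–Schwarz inequality gives $\sum_{i<j}\|c_{ij}\|\le\sqrt{2d}\,\|c\|$. The lemma follows by induction on $k$, applied to each $c_{ij}$. ∎
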